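# The price of an unknown landmark: sharp delay bounds for distance-based docking of UAVs

Claude

*Autonomous unpublished manuscript*

*Abstract*— A UAV that must find its landmark from noisy distance readings arrives later than one that knows where to fly. We determine how much later. The model is a discrete-time integrator in $\mathbf R^m$, $m\ge2$, with a Euclidean speed bound, exact odometry, and one distance reading per step with independent Gaussian noise of known variance $\sigma^2$. For a mean-square landing error of at most $\varepsilon^2\le\sigma^2$, the expected delay over straight flight can be kept to $O(\sigma^2/\varepsilon^2)$ steps, however far away the landmark is. When $\varepsilon\to0$ and the flight is long compared with $\sigma^2/\varepsilon^2$ steps, the minimax delay over all feedback policies is asymptotic to $(m-1)^2\sigma^2/(8\varepsilon^2)$. We also find the leading finite-distance correction to this limit. The lower bound rests on a Hardy-type inequality for flight paths, and an explicit localization-navigation scheme attains it asymptotically.

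## I. Introduction

Without GPS, a UAV may have to dock using only odometry and its distance to one landmark. Localization and navigation then compete. The fastest route is a straight line, but readings taken on that line carry no first-order information about the lateral position of the landmark. Nguyen, Qiu, Cao, Nguyen and Xie [1] handle this by adding a periodic excitation to a saturated controller, and they prove asymptotic docking for exact measurements. Excitation uses up part of the speed budget, so it is natural to ask how much arrival time must be given up for it.

We answer this question for exact odometry, a Euclidean speed bound and independent Gaussian ranging noise. Measure time in sampling periods and length in maximal steps. Let $n=\sigma^2/\varepsilon^2$ be the ratio of the noise variance to the permitted mean-square landing error. Suppose the UAV knows only that the landmark is at distance at least $xn$. If first $n\to\infty$ and then $x\to\infty$, the least worst-case expected delay is

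$$\frac{(m-1)^2}{8}\,n\left(1+\frac{\kappa_m+o(1)}{\log^2x}\right),\qquad \kappa_m=\frac{2\pi^2m(2m-1)}{3}.\tag{1}$$

Theorem IV.1 is the precise statement. The delay does not grow with the distance, and a long approach actually helps. One extra step spent at the destination buys at most one unit of lateral information, whereas one step of delay spread over a long approach buys almost eight. Our scheme does this with a lateral excursion whose amplitude scales as the square root of the distance and whose phase is linear in the logarithm of the distance.

Earlier work falls into three groups.

- Adaptive schemes for circumnavigation and docking [1]–[3] establish convergence and robustness, but not optimal arrival times.
- Information-based design optimizes sensor placements [4], one-step range-only maneuvers [5], or homing costs with an observability term [6]. The closest result is that of O'Leary et al. [7], who find the largest weakest-direction information on a short path through a smooth scalar field. Their law is local and has no arrival requirement.
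- Travel time is studied in [8], [9] for bearing sensors. For distances known up to a constant factor, [10] gives multiplicative guarantees on path length.

We know of no earlier distance-independent bound on the delay, or sharp constant valid for all feedback policies. Several of our tools are classical: Hardy's inequality [11], whose finite sections are known to have inverse log-squared corrections [12], and the van Trees argument [13]. Combining the latter with a bound on information in terms of regret is familiar from dynamic pricing [14].

Section II states the problem, Section III describes the scheme, Section IV proves the matching bounds, and Section V concludes.

Notations: $\|v\|$ is the Euclidean or operator norm, $v'$ is the transpose, and a dot denotes a derivative. For a random vector, $\|v\|_r=(\mathbf E\|v\|^r)^{1/r}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Constants $C$ depend only on $m$ and $\sigma$, and $C_r$ also depends on $r$. We often use

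$$\big\|\,a/\|a\|-b/\|b\|\,\big\|\le 2\|a-b\|/\|a\|.\tag{2}$$

## II. Problem Formulation

Fix $m\ge2$ and $\sigma>0$, and let $p^*\in\mathbf R^m$ be the unknown landmark. We use the integrator of [1], with the Euclidean speed bound enforced by its saturation. Taking the longest possible step as the unit of length gives

$$p_0=0,\qquad p_{k+1}=p_k+u_k,\qquad\|u_k\|\le1.$$

Write $q_k=p_k-p^*$, $d_k=\|q_k\|$ and $e_k=q_k/d_k$. At time $k$ the UAV knows $p_k$ and reads

$$y_k=d_k+\sigma w_k,$$

where the $w_k$ are independent standard Gaussian variables.

A *policy* uses $y_0,\dots,y_k$, and possibly an independent random seed, either to choose $u_k$ or to land. Let $N$ be the landing time. Given $n\ge1$ and $D\ge0$, we call the policy *admissible* if, for every $\|p^*\|\ge D$, it lands almost surely and

$$\mathbf E\|p_N-p^*\|^2\le\sigma^2/n.\tag{3}$$

The *minimax delay* is

$$\tau(n,D)=\inf_{\text{admissible policies}}\ \sup_{\|p^*\|\ge D}\big(\mathbf EN-\|p^*\|\big).$$

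It is nonincreasing in $D$. The policy is given neither a direction nor an upper bound on the distance.

## III. A Localization-Navigation Scheme with Bounded Delay

The scheme first cruises to distance about $D$ from the landmark. It then makes a short survey and flies an approach curve that collects the information needed for (3).

### A. Estimator for relative localization

Let $\psi(t)=(\pi m^2)^{-1}(\sin j\pi t)_{j=1}^{m-1}$, so that $\|\dot\psi\|\le1$. A *leg* with integer length $\ell$ and slope $\gamma\in(0,1/2]$ starts at a point $p$ and visits $p+\phi_1,\dots,p+\phi_\ell$, where

$$\phi_k=Q\big(k\sqrt{1-\gamma^2},\ \gamma\ell\,\psi(k/\ell)\big).$$

Here $Q$ is an orthogonal matrix whose first column is the *heading*. The leg obeys the speed bound, and its net displacement is $\ell\sqrt{1-\gamma^2}$ along the heading.

Let $\bar\phi$ be the average of the $\phi_k$, and put $\Sigma=\sum_k(\phi_k-\bar\phi)(\phi_k-\bar\phi)'$. The functions $1,t,\sin\pi t,\dots,\sin(m-1)\pi t$ are linearly independent. By convergence of Riemann sums, there is therefore an integer $\ell_0=\ell_0(m)\ge3$ such that

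$$\Sigma\succeq C^{-1}\gamma^2\ell^3I\qquad(\ell\ge\ell_0).\tag{4}$$

As in [1], squaring the distance gives a linear model. Indexing the readings along the leg, we estimate the landmark by

$$\hat p=p-\Sigma^{-1}\sum_{k=1}^{\ell}(\phi_k-\bar\phi)\zeta_k,\qquad\zeta_k=\tfrac12\big(y_k^2-\|\phi_k\|^2\big).\tag{5}$$

### B. Bounded controller for navigation

The *cruise* is scheduled from the first reading. Set $H_1=y_0-D$, and as long as $H_i\ge4\ell_0$ put

$$\ell_i=\min\{2^{i-1}\ell_0,\lfloor H_i/4\rfloor\},\qquad H_{i+1}=H_i-\ell_i.\tag{6}$$

Leg $i$ has length $\ell_i$ and slope $\ell_i^{-3/4}$. It heads toward the estimate (5) from leg $i-1$. If $i=1$, or if that estimate equals the current position, the heading is arbitrary.

For the *approach*, let $x=D/n>1$, $\Lambda=\log x$ and $\alpha=(m-1)(1+\Lambda^{-5/2})$. Define

$$v(\xi)=\sqrt{\frac{2\alpha}{\Lambda}}\Big(\sin\frac{j\pi\xi}{\Lambda}\Big)_{j=1}^{m-1},\qquad
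Y(t)=\begin{cases}0,&0\le t\le1,\\ \sqrt t\,v(\log t),&1\le t\le x.\end{cases}\tag{7}$$

Let $\Gamma:[0,L]\to\mathbf R^m$ traverse the graph $\{(t,Y(t))\}$ at unit speed, from $(x,0)$ to the origin.

**Remark III.1.** *The excitation in [1] has a fixed period in time. In (7) each lateral direction receives a different harmonic in logarithmic distance. In the plane the whole approach is one excursion to one side.*

### C. Main algorithm

**Algorithm 1** (parameters $n$ and $D=xn$, with $n$ and $x$ large)

1. Fly the cruise (6). Let $N_c$ be its duration and $p$ its endpoint.
2. Fly one leg of length $\lceil n^{2/3}\rceil$ and slope $1/2$, compute $\hat p$ by (5), and fly straight back to $p$.
3. Let $\bar p$ be a point nearest to $\hat p$ on the sphere of radius $D$ about $p$. Choose an orthogonal $Q$ with $\bar p+nQ\Gamma(0)=p$.
4. Visit $\bar p+nQ\Gamma(k/n)$ for $1\le k\le\lfloor nL\rfloor-1$, and index these readings by $k$.
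5. With $\bar d_k=n\|\Gamma(k/n)\|$ and $\bar e_k=nQ\Gamma(k/n)/\bar d_k$, compute
$$J_n=\sum_k\bar e_k\bar e_k',\qquad\hat\delta=J_n^{-1}\sum_k\bar e_k(\bar d_k-y_k).$$
6. Fly straight to $\bar p+\hat\delta$ and land.

## IV. Optimality Analysis

We first bound the delay of Algorithm 1. We then bound the information available along an arbitrary path, and turn this into a lower bound for all policies.

### A. Delay of the scheme

**Proposition IV.1** (Estimation error of a leg). *Let $\ell\ge\ell_0$ and $r\ge2$, and let $d$ be the distance to the landmark at either end of the leg. Conditionally on the history at the start of the leg,*

$$\|\hat p-p^*\|_r\le C_r\frac{d+\ell}{\gamma\ell^{3/2}}.$$

*Proof.* With $q=p-p^*$ we have

$$\zeta_k=\tfrac12(\|q\|^2+\sigma^2)+\phi_k'q+\epsilon_k,\qquad\epsilon_k=\sigma d_kw_k+\tfrac12\sigma^2(w_k^2-1).$$

Conditionally, the $\epsilon_k$ are independent and centered, with $\|\epsilon_k\|_r\le C_r(d+\ell)$. The error is $-\sum_k\Sigma^{-1}(\phi_k-\bar\phi)\epsilon_k$, and the squared norms of its coefficients sum to $\operatorname{tr}\Sigma^{-1}$. The Marcinkiewicz–Zygmund inequality gives $\|\sum a_k\epsilon_k\|_r^2\le C_r\sum a_k^2\|\epsilon_k\|_r^2$ for scalars $a_k$. Apply it to each coordinate and use (4). ∎

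**Proposition IV.2** (Bounded cruise delay). *For all $D\ge0$, $d_0\ge D$ and $r\ge2$,*

$$\|N_c-(d_0-D)\|_r+\|d_{N_c}-D\|_r\le C_r.$$

*Proof.* Condition on $w_0$, which fixes the schedule, and put $\omega=\sigma|w_0|$. Whether or not any leg is flown, (6) gives

$$|N_c-(d_0-D)|\le4\ell_0+\omega.\tag{8}$$

It also gives $\ell_i\le2\ell_{i-1}$ and $\sum_i\ell_i^{-1/2}\le C$. For the latter, the legs with $\ell_i=2^{i-1}\ell_0$ contribute a geometric series. Every other leg has $\ell_i\ge H_i/8$ and $H_{i+1}\le7H_i/8$, so those terms are bounded by a geometric series too.

Let $d^{(i)}$ be the distance after $i-1$ legs. The loss on leg $i$ is

$$\Delta_i=\ell_i+d^{(i+1)}-d^{(i)}\in[0,2\ell_i].$$

Call the leg regular if $i\ge2$ and $H_i\ge2\omega$. The other legs have total length at most $\ell_0+2\omega$.

For a regular leg, the speed bound gives $d:=d^{(i)}\ge H_i-\omega\ge H_i/2$. Hence $d\ge2\ell_i$ and $d\ge\ell_{i-1}$. Its net advance $a$ satisfies $\ell_i-\ell_i^{-1/2}\le a\le\ell_i$. Let $\theta$ be the norm of the difference between its heading and the unit vector pointing to the landmark. Then

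$$d^{(i+1)}=\sqrt{(d-a)^2+da\theta^2}\le d-a+a\theta^2.$$

By (2), with $\hat p$ the estimate from leg $i-1$,

$$\Delta_i\le\ell_i^{-1/2}+4\ell_i\|\hat p-p^*\|^2/d^2.$$

The value of $d$ is already fixed at the start of leg $i-1$. Proposition IV.1 with exponent $2r$ therefore gives

$$\|\Delta_i\|_r\le\ell_i^{-1/2}+C_r\ell_i\ell_{i-1}^{-3/2}\le\ell_i^{-1/2}+C_r\ell_{i-1}^{-1/2}.$$

Summing, the conditional $L^r$ norm of $\sum_i\Delta_i$ is at most $C_r+4\omega$. Finally $d_{N_c}=d_0-N_c+\sum_i\Delta_i$. Use (8) and integrate over $w_0$. ∎

**Proposition IV.3** (Achievable delay). *Fix a sufficiently large $x$. Algorithm 1 is admissible for all sufficiently large $n$, and*

$$\limsup_{n\to\infty}\frac{\tau(n,xn)}{n}\le L-x\le\frac{(m-1)^2}{8}\big(1+\Lambda^{-5/2}\big)\Big(1+\frac{\kappa_m}{\Lambda^2}\Big).$$

*Proof.* **Step 1: length.** Since $v$ vanishes at $0$ and $\Lambda$,

$$L-x\le\frac12\int_1^x\|\dot Y\|^2dt=\frac12\int_0^\Lambda\Big\|\frac v2+\dot v\Big\|^2d\xi=\frac\alpha8\sum_{j=1}^{m-1}\Big(1+\frac{4\pi^2j^2}{\Lambda^2}\Big).$$

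This is the second inequality.

**Step 2: information.** Put $J=\int_0^L\Gamma\Gamma'/\|\Gamma\|^2\,ds$, $\chi(t)=Y(t)/t$ and $b=\int_0^x\chi\,dt$. Then $\int_0^x\chi\chi'dt=\alpha I$. The bound $\|v(\xi)\|\le C\Lambda^{-3/2}\min(\xi,\Lambda-\xi)$ gives

$$\sup\|\chi\|^2=O(\Lambda^{-3}),\qquad\|b\|^2=O(x\Lambda^{-3}).$$

Arc length dominates $dt$, so

$$J\succeq\big(1-O(\Lambda^{-3})\big)\begin{bmatrix}x&b'\\ b&\alpha I\end{bmatrix}.$$

The inverse of the block matrix has trace $(x-\|b\|^2/\alpha)^{-1}+\operatorname{tr}(\alpha I-bb'/x)^{-1}$. Thus, for large $x$,

$$\operatorname{tr}J^{-1}\le\big(1+O(\Lambda^{-3})\big)\frac{m-1}{\alpha}<1.\tag{9}$$

**Step 3: accuracy and time.** In this step constants may depend on $x$, but not on $n$ or $p^*$. Propositions IV.1 and IV.2 show that the survey estimate has $\|\hat p-p^*\|_4=O(1)$. Put $\delta=p^*-\bar p$. Since $\|\delta\|\le2\|\hat p-p^*\|+|d_{N_c}-D|$, we get $\|\delta\|_4=O(1)$.

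During the approach,

$$y_k=\bar d_k-\bar e_k'\delta+\beta_k+\sigma w_k,\qquad0\le\beta_k\le\|\delta\|^2/(2\bar d_k).$$

These bounds hold for every $\delta$, by convexity of the norm and by $d_k\le(d_k^2+\bar d_k^2)/(2\bar d_k)$. Consequently

$$p_N-p^*=\hat\delta-\delta=-J_n^{-1}\sum_k\bar e_k(\beta_k+\sigma w_k).$$

The matrix $Q'J_nQ/n$ is nonrandom and tends to $J$. The curve reaches the origin only at the end of its final straight segment, so $\sum_k1/\bar d_k=O(\log n)$. The approach noises are independent of $Q$. Hence

$$\|p_N-p^*\|_2\le\sigma\sqrt{\operatorname{tr}J_n^{-1}}+O(n^{-1}\log n),$$

and (9) yields (3) for large $n$. Lastly $N\le N_c+2\lceil n^{2/3}\rceil+nL+\|\hat\delta\|+3$. By Proposition IV.2, $\mathbf EN-d_0\le n(L-x)+O(n^{2/3})$. ∎

### B. Lateral information along a path

This subsection is deterministic. A *docking path* is a sequence $q_0,\dots,q_K$ with steps $u_k=q_{k+1}-q_k$ of norm at most $1$, with $q_K=0$, and with $q_k\ne0$ for $k<K$. Fix an orthogonal projection $P$ of rank $m-1$ and define

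$$z_k=Pe_k,\qquad s_k=\|z_k\|^2,\qquad G=\sum_{k<K}z_kz_k'.$$

Up to the factor $\sigma^{-2}$, $G$ is the lateral block of the Fisher information. We compare it with the duration through the potential

$$W(q)=\|q\|-\frac{\|Pq\|^2}{4\|q\|},\qquad W(0)=0,$$

and the excess time $X=K-W(q_0)$.

**Proposition IV.4** (Hardy-type inequality). *Let $b_k=u_k+\nabla W(q_k)$. Along every docking path,*

$$\rho_k:=1+W(q_{k+1})-W(q_k)-\frac{s_k}{8}\ \ge\ \frac{3}{32}s_k^2+\frac12\|b_k\|^2.\tag{10}$$

*In particular, $R:=\sum_k\rho_k=X-\frac18\operatorname{tr}G\ge0$.*

*Proof.* Drop the index $k$. Differentiation gives

$$\nabla W(q)=\Big(1+\frac s4\Big)e-\frac z2,\qquad\|\nabla W(q)\|^2=1-\frac s4-\frac{3s^2}{16}.\tag{11}$$

For any unit vector $\tilde e$,

$$W(\tilde e)-\nabla W(q)'\tilde e=\frac12\Big(1+\frac s4\Big)\|e-\tilde e\|^2-\frac14\|P(e-\tilde e)\|^2\ge0.$$

By homogeneity, $W(q+u)\ge\nabla W(q)'(q+u)=W(q)+\nabla W(q)'u$. Since $\|u\|\le1$,

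$$1+\nabla W(q)'u\ge\tfrac12\big(1-\|\nabla W(q)\|^2\big)+\tfrac12\|u+\nabla W(q)\|^2.$$

Substituting (11) proves (10), and the sum telescopes. ∎

**Remark IV.1.** *If $Pq_0=0$, the proposition gives $\sum_k\sin^2\vartheta_k\le8(K-d_0)$, where $\vartheta_k$ is the angle between $q_k$ and $q_0$. For a nearly straight graph this reduces to Hardy's inequality $\int\|Y/t\|^2\le4\int\|\dot Y\|^2$. The same constant thus holds for all paths, including those that loop, hover or overshoot.*

From (10) and Cauchy–Schwarz we obtain, for every index set $\mathcal T$,

$$\sum_ks_k^2\le11R,\qquad\sum_k\|b_k\|^2\le2R,\qquad\sum_{k\in\mathcal T}s_k\le\sqrt{11|\mathcal T|R}.\tag{12}$$

The next result shows that $R$ cannot be too small when the initial distance is finite.

**Proposition IV.5** (Finite-distance remainder). *Let $\Lambda=\log x$ and $n\ge\Lambda^3$. Consider a docking path with $xn\le d_0\le xn+2$ and $\|Pq_0\|\le1$. Put $F=X+n$, and suppose that $R\le4\pi^2m^2F\Lambda^{-2}$. Then, as $x\to\infty$, uniformly in $n$ and in the path,*

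$$\frac{4\pi^2}{\Lambda^2}\sum_{j=1}^{m-1}j^2\lambda_j(G)\le8R+o(F\Lambda^{-2}).$$

*Proof.* Let $t_k=K-k$ and $t_*=\lceil F\Lambda^{-3/2}\rceil$, and call $k$ early if $t_k>t_*$. We have $F/2\le K\le2xF$, so $t_*<K$ for large $x$. Also $R/t_*=o(1)$ and $F\Lambda^{-2}\to\infty$.

**Step 1: the early part is nearly straight.** By (10) and (12),

$$0\le t_k-d_k\le t_k-W(q_k)=\sum_{i\ge k}\Big(\frac{s_i}{8}+\rho_i\Big)\le\sqrt{t_kR}+R.$$

For early $k$, the number $\eta_k=1-d_k/t_k$ therefore satisfies $0\le\eta_k\le2\sqrt{R/t_k}=o(1)$.

By (2), $\|z_i\|\ge\|z_k\|/2$ whenever $0\le i-k\le\|z_k\|d_k/4$. All these indices are below $K$, so (12) gives $\|z_k\|^5d_k\le CR$. Hence $s_k=o(1)$ uniformly over early $k$, and

$$\sum_{k\text{ early}}s_k^3=o(F\Lambda^{-2}).\tag{13}$$

**Step 2: interpolation.** Let $Z$ be piecewise linear with $Z(t_k)=Pq_k$, and let $z(t)=z_k$ on $(t_k-1,t_k]$. Since $\|\dot Z\|\le1$ and $\|Z(t)\|\le t$, on this interval

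$$\|Z(t)/t-z_k\|\le\eta_k\|z_k\|+2/t.$$

Using (12) and $\sum_{t>t_*}t^{-2}\le1/t_*$, we get

$$\int_{t_*}^K\Big\|\frac Zt-z\Big\|^2dt\le8R\sum_{k\text{ early}}\frac{s_k}{t_k}+\frac8{t_*}\le8R\sqrt{\frac{11R}{t_*}}+\frac8{t_*}=o(F\Lambda^{-2}).\tag{14}$$

On the same interval $\dot Z=-Pu_k$, so (11) gives

$$\dot Z-\frac{Z}{2t}=-Pb_k+\frac{s_k}{4}z_k+\frac12\Big(z-\frac Zt\Big).$$

Put $V(\xi)=e^{-\xi/2}Z(e^\xi)$ on $\mathcal I=[\log t_*,\log K]$. By (12)–(14) and the triangle inequality in $L^2$,

$$\int_{\mathcal I}\|\dot V\|^2d\xi=\int_{t_*}^K\Big\|\dot Z-\frac Z{2t}\Big\|^2dt\le2R+o(F\Lambda^{-2}).\tag{15}$$

**Step 3: boundary values.** We have $|\mathcal I|\le\log(2x\Lambda^{3/2})=(1+o(1))\Lambda$, and $\|V\|^2\le t_*$ at both ends of $\mathcal I$. Subtract from $V$ the affine function with the same end values, and call the result $U$. Then $U$ vanishes at both ends, and

$$\int\|\dot U\|^2\le\int\|\dot V\|^2,\qquad\int\|U-V\|^2\le|\mathcal I|t_*=o(F).$$

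Moreover $\int VV'd\xi=\int_{t_*}^K(Z/t)(Z/t)'dt$ and $\operatorname{tr}G\le8F$. The indices that are not early contribute at most $t_*=o(F)$ to $\operatorname{tr}G$. With (14) and Cauchy–Schwarz, it follows that $\tilde G=\int UU'd\xi$ satisfies

$$\|\tilde G-G\|=o(F).\tag{16}$$

**Step 4: orthogonal modes.** In an eigenbasis of $\tilde G$, the components of $U$ are orthogonal in $L^2(\mathcal I)$, with squared norms $\lambda_j(\tilde G)$. By Ky Fan's principle, the Rayleigh quotients of $i$ nonzero orthogonal functions vanishing at the ends sum to at least $\sum_{j\le i}(j\pi/|\mathcal I|)^2$, the sum of the first $i$ Dirichlet eigenvalues. Summation by parts against the decreasing weights $\lambda_j(\tilde G)$ gives

$$\int\|\dot U\|^2\ge\frac{\pi^2}{|\mathcal I|^2}\sum_{j=1}^{m-1}j^2\lambda_j(\tilde G).$$

Combine this with (15) and (16), and multiply by $4$. ∎

### C. Information required by an arbitrary policy

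Let $D\ge3$, and fix an admissible policy with finite worst-case delay $\tau$. Choose $c$ with $\|c\|=D+1$, and let $P$ project onto $c^\perp$. Draw $p^*$ from the density

$$f(p^*)\propto\big(1-\|p^*-c\|^2\big)_+^4.$$

Then $D\le d_0\le D+2$ and $\|Pq_0\|\le1$. From now on, expectations include this draw.

For the analysis only, continue the flight from $p_N$ straight to $c$, and then by one step to $p^*$. The total duration is $K=N+\lceil\|p_N-c\|\rceil+1$. The positions before time $K$ are functions of the data, and the posterior of $p^*$ has a density. So we almost surely obtain a docking path. Since $K\le N+d_N+3$ and $W(q_0)\ge d_0-1/4$, (3) gives

$$\mathbf EX\le\tau+\sigma+4.\tag{17}$$

Set $k_1=\lfloor D\rfloor-1$, which is less than $K$. For $k\le k_1$ we have $d_k\ge D-k\ge1$, and hence

$$\sum_{k\le k_1}d_k^{-2}\le\pi^2/6.\tag{18}$$

We need a van Trees inequality whose weight may depend on the data. Fixed weights would not detect that different lateral directions need different harmonics within a single flight.

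**Proposition IV.6** (Weighted information bound). *Let $M$ be a symmetric matrix determined by the data at time $N_1=\min(N,k_1)$. Suppose that $0\preceq M\preceq2P$ and that $\operatorname{tr}M^{1/2}$ is nonrandom. Then*

$$n\big(\operatorname{tr}M^{1/2}\big)^2\le\mathbf E\operatorname{tr}(MG)+C.$$

*Proof.* Include the seed in the data. With respect to Lebesgue measure in $p^*$ and a measure on data that does not depend on $p^*$, the joint density is

$$g=f(p^*)\prod_{k\le N}\exp\Big(-\frac{(y_k-\|p_k-p^*\|)^2}{2\sigma^2}\Big).$$

For fixed data, $g$ is Lipschitz and compactly supported in $p^*$. Its logarithmic gradient in $p^*$ is

$$S=\nabla\log f-\sigma^{-1}\sum_{k\le N}w_ke_k.$$

In the filtration generated by $p^*$, the seed and the successive noises, $\mathbf 1_{\{k\le N\}}e_k$ is predictable. Since $\mathbf EN<\infty$, $S$ is square integrable. Integration by parts in $p^*$ and Fubini's theorem give $\mathbf E[q_N'M^{1/2}S]=\operatorname{tr}M^{1/2}$. By Cauchy–Schwarz and (3),

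$$n\big(\operatorname{tr}M^{1/2}\big)^2\le\sigma^2\,\mathbf E[S'MS].\tag{19}$$

Define $g_1$ and $S_1$ in the same way, with $N_1$ in place of $N$. Both $M$ and $S_1$ are measurable at time $k_1$, so martingale orthogonality gives

$$\mathbf E[S'MS]=\mathbf E[S_1'MS_1]+\sigma^{-2}\,\mathbf E\sum_{N_1<k\le N}e_k'Me_k.$$

Because $d_k\ge1$ for $k\le k_1$, the function $g_1$ is $C^2$ in $p^*$. Thus $\int\operatorname{tr}(M\nabla^2g_1)\,dp^*=0$ for fixed data, which yields $\mathbf E[S_1'MS_1]=-\mathbf E\operatorname{tr}(M\nabla^2\log g_1)$. Here

$$-\nabla^2\log g_1=-\nabla^2\log f+\frac1{\sigma^2}\sum_{k\le N_1}e_ke_k'-\frac1\sigma\sum_{k\le N_1}\frac{w_k}{d_k}(I-e_ke_k').$$

The first term has expected norm at most $C$. So does the last, by martingale orthogonality and (18). These bounds also justify the use of Fubini's theorem. Since $e_k'Me_k=z_k'Mz_k$ and $N<K$, we obtain $\sigma^2\mathbf E[S'MS]\le\mathbf E\operatorname{tr}(MG)+C$. Insert this in (19). ∎

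### D. The optimal delay

**Theorem IV.1.** *In the model of Section II, with $m\ge2$ and $\sigma>0$ fixed, the following hold.*

*1) For all $n\ge1$ and $D\ge0$,*
$$\frac{(m-1)^2}{8}\,n-C\le\tau(n,D)\le Cn.$$

*2) If $n\to\infty$ and $D/n\to\infty$, at any relative rate, then*
$$\frac{\tau(n,D)}{n}\to\frac{(m-1)^2}{8}.$$

*3) As $x\to\infty$, both $\liminf_{n\to\infty}\tau(n,xn)/n$ and $\limsup_{n\to\infty}\tau(n,xn)/n$ equal*
$$\frac{(m-1)^2}{8}\Big(1+\frac{\kappa_m+o(1)}{\log^2x}\Big),$$
*with $\kappa_m$ as in (1).*

*Proof.* **Part 1.** For the lower bound we may assume $D\ge3$, by monotonicity. Take $M=P$ in Proposition IV.6. With Proposition IV.4 and (17),

$$(m-1)^2n\le\mathbf E\operatorname{tr}G+C=8\,\mathbf EX-8\,\mathbf ER+C\le8\tau-8\,\mathbf ER+C.\tag{20}$$

The lower bound follows from $R\ge0$.

For the upper bound, cruise with $D=0$, fly one leg of length $\ell$ and slope $1/2$, and then fly to its estimate and land. By Propositions IV.1 and IV.2, the root-mean-square error is at most $C\ell^{-1/2}$ and the delay is at most $C\ell$, for every $p^*$. Take $\ell$ to be a large constant multiple of $n$, rounded up.

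**Part 2.** For each fixed large $x$, we eventually have $\tau(n,D)\le\tau(n,xn)$. Apply Proposition IV.3, let $x\to\infty$, and use the lower bound of Part 1.

**Part 3.** The upper bound is Proposition IV.3. For the lower bound, let $x$ be large, $n\ge\Lambda^3$ and $D=xn$, and use the setting of Section IV-C. Define

$$\bar z_k=\frac{P(p_k-c)}{\|p_k-c\|},\qquad\bar G=\sum_{k\le k_1}\bar z_k\bar z_k'.$$

The matrix $\bar G$ is determined by the data at time $N_1$. Choose measurably an orthonormal eigenbasis $a_1,\dots,a_{m-1}$ of $\bar G$ in $c^\perp$, in order of decreasing eigenvalue, and put

$$M=\sum_{j=1}^{m-1}\Big(1+\frac{4\pi^2j^2}{\Lambda^2}\Big)a_ja_j'.$$

This matrix satisfies the hypotheses of Proposition IV.6. We claim that, with $F=X+n$ and uniformly over paths,

$$\frac{4\pi^2}{\Lambda^2}\sum_jj^2a_j'Ga_j\le8R+o(F\Lambda^{-2}).\tag{21}$$

**Case 1:** $R>4\pi^2m^2F\Lambda^{-2}$. Then (21) follows from $\operatorname{tr}G\le8F$.

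**Case 2:** $R\le4\pi^2m^2F\Lambda^{-2}$. By (2) and (18), $\sum_{k\le k_1}\|\bar z_k-z_k\|^2\le C$. There are at most $X+3$ indices with $k_1<k<K$. By (12), they contribute $O(F/\Lambda)$ to $\operatorname{tr}G$. Hence

$$\|G-\bar G\|\le C\sqrt F+O(F/\Lambda)=o(F).$$

So $a_j'Ga_j=\lambda_j(G)+o(F)$, and Proposition IV.5 gives (21).

Adding $\operatorname{tr}G=8X-8R$ to (21) gives $\operatorname{tr}(MG)\le8X+o(F\Lambda^{-2})$. On the other hand,

$$\big(\operatorname{tr}M^{1/2}\big)^2=(m-1)^2\big(1+\kappa_m\Lambda^{-2}+O(\Lambda^{-4})\big).$$

Proposition IV.6 and (17) now give, for every admissible policy with finite delay $\tau$,

$$(m-1)^2n\big(1+\kappa_m\Lambda^{-2}-o(\Lambda^{-2})\big)\le\big(8+o(\Lambda^{-2})\big)\tau+C.$$

The error terms do not depend on the policy or on $n$. Take the infimum over policies, divide by $n$, and let $n\to\infty$. ∎

**Remark IV.2.** *Optimal policies must collect their lateral information early. If admissible policies have delay $(1+o(1))(m-1)^2n/8$, then (20) gives $\mathbf ER=o(n)$. By (12), for any fixed $A$, the last $An$ readings before landing supply only $o(n)$ of the required $(m-1)^2n$ units of lateral information, on average over the prior.*

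## V. Conclusion and Future Works

With exact odometry and Gaussian ranging noise, the delay caused by an unknown landmark is bounded independently of its distance. For accurate docking after a long flight, the optimal delay is asymptotically $\sigma^2/(8\varepsilon^2)$ sampling periods in the plane and $\sigma^2/(2\varepsilon^2)$ in space. The correction constants $\kappa_2=4\pi^2$ and $\kappa_3=10\pi^2$ show that these values are approached slowly as the distance grows, whatever the policy.

The results are theoretical, and no simulations or flight tests are reported. The lower bounds apply unchanged to vehicles with further motion constraints, while the upper bounds use the integrator model. The exact limiting delay at a fixed ratio $D/n$ and the effect of odometry drift remain open.
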